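\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sym}{\mathbb{S}}
\newcommand{\psd}{\mathbb{S}_+}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xcs}{\operatorname{xc}_{\mathrm{SDP}}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\renewenvironment{proof}{\par\medskip\noindent\emph{Proof: }}
  {\hfill$\Box$\par\medskip}
\newenvironment{claimproof}{\par\smallskip\noindent\textsc{Proof of claim: }}
  {\hfill$\blacklozenge$\par\medskip}

\title{On 0/1 polytopes with nearly maximal\\ semidefinite extension complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
By a counting argument, \cite{BDP} found 0/1 polytopes in $\R^n$ with
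semidefinite extension complexity $\Omega(2^{n/4}/(n\log n)^{1/4})$. For
polytopes with $N$ vertices their method stops near $N^{1/4}$, while the
obvious upper bound is $N$. We prove that for every fixed $0<R<1$, almost all
0/1 polytopes with $N=\lceil 2^{Rn}\rceil$ vertices have semidefinite
extension complexity at least $N^{c(R)}$, where $c(R)>1/4$ and $c(R)$ tends to
the optimal value $1$ as $R\to0$. The nearly optimal bound holds for every
polytope with nearly orthogonal vertices, and also for approximations of it.
For the densest polytopes we keep the exponent $1/4$ and gain a factor
$n^{1/4}$. The main tool is a bound on square roots of noisy semidefinite
factorizations that depends only weakly on their size.
\end{abstract}

\section{Introduction}

A polytope with $N$ vertices is a linear image of a simplex, so it can always
be described by $N$ nonnegative variables and some equations. Much of
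combinatorial optimization depends on descriptions that are far shorter than
this. The theory of extended formulations asks when they exist, and its lower
bounds need no complexity assumptions.

A \emph{semidefinite extended formulation} of size $r$ describes a convex set
by linear equations in its coordinates and in the entries of one $r\times r$
positive semidefinite (PSD) matrix. The least such $r$ is the
\emph{semidefinite extension complexity} $\xcs$. Linear formulations are the
case of diagonal matrices, so lower bounds on $\xcs$ apply to them as well.
Such bounds are usually proved by studying factorizations of slack matrices.
This approach is due to \cite{Yan}, and was carried over to the PSD cone by
\cite{FMPTW} and \cite{GPT}.

Extending an argument of \cite{Rot} for linear formulations, \cite{BDP} proved
that some set $X\subseteq\{0,1\}^n$ satisfies
\begin{equation}\label{eq:bdp}
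\xcs(\conv X)=\Omega\Big(\frac{2^{n/4}}{(n\log n)^{1/4}}\Big).
\end{equation}
The fourth root appears because a formulation of size $r$ has about $r^4$
coefficients. There are at most $2^{nN}$ 0/1 polytopes with $N$ vertices, so
counting coefficients cannot give more than $N^{1/4}$, up to factors
polynomial in $n$.

\subsection{Related work}

\cite{AKW} gave a geometric version of the counting argument that applies to
general families of polytopes. For almost all 0/1 polytopes with
$N\le 2^{n-1}$ vertices it yields $N^{1/4}/n^{O(1)}$.

For explicit polytopes, superpolynomial bounds were first obtained by
\cite{LRS}. Recently \cite{OAI} proved an exponential bound for perfect
matching, and \cite{KL} proved nearly exponential bounds for constraint
satisfaction problems. \cite{PP} then constructed explicit 0/1 polytopes in
dimension $n$ with semidefinite extension complexity $2^{\Omega(n)}$. These
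bounds determine the logarithm of the extension complexity at best up to a
constant factor.

In the linear setting, \cite{KSZ} showed that the convex hull of $N$ random
points on a sphere of fixed dimension has extension complexity
$\Theta(\sqrt N)$. They also constructed a polytope with at most $N$ vertices,
dimension $N^{o(1)}$ and linear extension complexity $N^{1-o(1)}$, and asked
how random polytopes behave when the dimension grows slowly. This suggests the
following question about~\eqref{eq:bdp}.
\begin{center}
\emph{Do random 0/1 polytopes need larger semidefinite lifts than counting
predicts?}
\end{center}

\subsection{Contribution}

We show that they do whenever the vertices form an exponentially small
fraction of the cube. Let $X$ be a uniformly random $N$-element subset of
$\{0,1\}^n$, where $N=\lceil2^{Rn}\rceil\ge n$. For small $R$ we prove that
with high probability
\begin{equation}\label{eq:sparse}
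N^{1-O(\log\log(1/R)/\log(1/R))}\le\xcs(\conv X)\le N
\end{equation}
(Corollary~\ref{cor:random}). Thus the exponent $1/4$ can be replaced by
$1-\eps$ while the bound stays exponential in $n$. For $N=2^{o(n)}$ the linear
and semidefinite extension complexities are both $N^{1-o(1)}$. The proof uses
only that the vertices, seen from the center of the cube, are nearly
orthogonal (Theorem~\ref{thm:main}). It therefore covers explicit polytopes
built from codes, and it tolerates large approximation factors. It also
answers the question of \cite{KSZ} in every dimension $\omega(\log N)$.

A second argument handles all other densities (Theorem~\ref{thm:dense}). For
every fixed $0<R<1$ there is a $\gamma>0$ such that with high probability
\begin{equation}\label{eq:dense}
\xcs(\conv X)\ge N^{1/4}\,2^{\gamma n}.
\end{equation}
For $N=2^{n-3}$ the same argument gives $\Omega(2^{n/4}/(\log n)^{1/4})$,
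which implies~\eqref{eq:bdp}. We do not improve the exponent $n/4$ for the
maximum over all 0/1 polytopes in $\R^n$. Our exponential gains are relative
to the number of vertices.

The proof of~\eqref{eq:sparse} shares two ideas with earlier work. \cite{KL}
apply noise to a PSD factor and write the result as a square with little
Fourier weight in high degrees. \cite{PP} exploit a slack function that
becomes negative at a string belonging to the vertex. To reach the exponent
$1$ we prove a square root bound that loses only an arbitrarily small power of
the size of the factorization (Theorem~\ref{thm:root}). Its proof iterates a
two-point inequality, as in \cite{Bon}. We combine it with entrywise powers of
a Gram matrix, as in \cite{Alon}, and with polynomial extrapolation, in the
spirit of \cite{Raz}.

For~\eqref{eq:dense} we replace the rounding step of \cite{BDP} by an
averaging step. We reweight a family of formulations until their coefficients
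are subgaussian, and show that their average still excludes half of the cube.
The reweighting is akin to the measure decompositions of \cite{Eld}.

\subsection{Outline}

Section~\ref{sec:prelim} collects definitions and tools, and
Section~\ref{sec:root} contains the square root theorem. We
prove~\eqref{eq:sparse} in Section~\ref{sec:sparse} and~\eqref{eq:dense} in
Section~\ref{sec:dense}. Open problems are listed in Section~\ref{sec:final}.

\section{Preliminaries}\label{sec:prelim}

We write $\sym^r$ for the real symmetric $r\times r$ matrices and $\psd^r$ for
the PSD ones. Matrices carry the inner product $\pr AB=\Tr[A^\trans B]$, the
Frobenius norm $\|A\|_F$, the operator norm $\|A\|$, and the Schatten norms
$\|A\|_p$, which are the $\ell_p$ norms of the singular values. The Euclidean
norm of a vector is $|v|$. Logarithms are natural unless a base is shown, and
implied constants are absolute.

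Let $[m]=\{1,\dots,m\}$ and $z^S=\prod_{i\in S}z_i$ for $S\subseteq[m]$. A
function $B$ on $\{\pm1\}^m$ is identified with its multilinear extension
\begin{equation}\label{eq:ext}
B(u)=\E_y\Big[B(y)\prod_{i=1}^m(1+u_iy_i)\Big],
\end{equation}
where $y$ is uniform on $\{\pm1\}^m$. For $u\in[-1,1]^m$ this is the mean of
$B$ over independent signs with means $u_i$.

\begin{definition}[Semidefinite extension complexity]
For a convex set $K\subseteq\R^n$, let $\xcs(K)$ be the least $r\ge1$ for
which some affine subspace $\mathcal L$ of $\R^n\times\sym^r$ satisfies
$K=\{x\mid (x,Y)\in\mathcal L\text{ for some }Y\in\psd^r\}$.
\end{definition}

Affine maps do not increase $\xcs$, and $\xcs(\conv X)\le|X|$. The next lemma
combines the factorization theorem of \cite{GPT} with a variant of the
rescalings in \cite{BDP} and \cite{FGPRT}.

\begin{lemma}[Normalized factorization]\label{lem:fact}
Let $\xcs(K)<r$ and let $X\subseteq K$ be finite and nonempty. Let $(\ell_y)$
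be affine functions that are nonnegative on $K$ and at most $\Delta$ on $X$.
Then there are $A_x,B_y\in\psd^r$ such that for all $x\in X$ and all $y$,
\[
\ell_y(x)=\pr{A_x}{B_y},\qquad \Tr A_x\le r,\qquad \Tr B_y\le\Delta .
\]
\end{lemma}

\begin{proof}
Restrict the matrix variable to the sum of the images of all feasible $Y$.
Then some feasible $Y$ is positive definite. By strong duality there are
$B'_y\succeq0$ and $b_y\ge0$ with $\ell_y(x)=\pr{Y}{B'_y}+b_y$ on
$\mathcal L$. Choose a feasible pair $(x,Y_x)$ for each $x\in X$, and put
$A_x=Y_x\oplus1$ and $B_y=B'_y\oplus b_y$.

Compress all factors to the sum of the images of the $A_x$. Let $\bar A$
maximize the determinant on $\conv\{A_x\}$. Replacing $A_x$ by
$\bar A^{-1/2}A_x\bar A^{-1/2}$ and $B_y$ by $\bar A^{1/2}B_y\bar A^{1/2}$
makes $\bar A=I$. The derivative of the determinant at $I$ towards $A_x$ is
$\Tr[A_x-I]$ and cannot be positive, so $\Tr A_x\le r$. Also
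$\Tr B_y=\pr{\bar A}{B_y}\le\Delta$. Finally, pad with zeros to size $r$.
\end{proof}

We need the following case of an inequality of Birman, Koplienko and Solomyak.
It is the main theorem of \cite{Ando} for the operator monotone function
$t^{1/p}$ and the Schatten $2p$-norm.

\begin{theorem}\label{thm:ando}
If $p\ge1$ and $A,B\in\psd^d$, then
$\|A^{1/p}-B^{1/p}\|_{2p}^{2p}\le\|A-B\|_F^2$.
\end{theorem}

The remaining two lemmas are used only in Section~\ref{sec:dense}. The first
provides a volumetric spanner in the sense of \cite{HKM}. For the determinant
argument see \cite{BMV}.

\begin{lemma}\label{lem:spanner}
Every finite set that spans $\R^D$ has elements $v_1,\dots,v_{2D}$, not
necessarily distinct, such that each of its elements equals $\sum_ic_iv_i$ for
some $c$ with $|c|\le1$.
\end{lemma}

\begin{proof}
Choose the $v_i$ to maximize the determinant of $M=\sum_iv_iv_i^\trans$. Given
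an element $v$, let $M'=M+vv^\trans$. The numbers $u^\trans(M')^{-1}u$ for
$u=v_1,\dots,v_{2D},v$ sum to $D$, so one of them is below $1/2$. Deleting
that vector and using maximality gives
$\det M\ge\frac12\det M'=\frac12(1+v^\trans M^{-1}v)\det M$. Hence
$c_i=v_i^\trans M^{-1}v$ satisfies $|c|^2=v^\trans M^{-1}v\le1$.
\end{proof}

A random vector $T$ is \emph{$\sigma$-subgaussian} if
$\E e^{\pr Tv}\le e^{\sigma^2|v|^2/2}$ for all $v$. This implies $\E T=0$.

\begin{lemma}[Reweighting]\label{lem:weight}
Let $\nu_0$ be a distribution on a finite set, let $M$ map this set into a
ball of radius $\Gamma$ in $\R^D$, and let $\sigma>0$. There are a point $M_0$
and a distribution $\nu\le(1+\Gamma^2/(D\sigma^2))^D\,\nu_0$ under which
$M-M_0$ is $\sigma$-subgaussian.
\end{lemma}

\begin{proof}
Center the ball at the origin. Let $M_0$ maximize
$\Phi(u)=\E_{\nu_0}e^{-|M-u|^2/(2\sigma^2)}$, and let $\nu$ have density
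$e^{-|M-M_0|^2/(2\sigma^2)}/\Phi(M_0)$ with respect to $\nu_0$. Then
\[
1\ge\frac{\Phi(M_0+\sigma^2v)}{\Phi(M_0)}
=e^{-\sigma^2|v|^2/2}\,\E_\nu e^{\pr{M-M_0}{v}} .
\]
Put $t=\Gamma^2/(D\sigma^2)$. Averaging $\Phi$ over a centered Gaussian with
covariance $t\sigma^2I$ gives
$\Phi(M_0)\ge(1+t)^{-D/2}e^{-Dt/(2+2t)}\ge(1+t)^{-D}$.
\end{proof}

\section{Square roots of semidefinite factorizations}\label{sec:root}

A PSD-valued function can be written as $V^\trans V$ in many ways. After adding
noise, we build a root $V$ with rapidly decaying coefficients, one coordinate
at a time. We track a Schatten norm of the Gram matrix of the coefficients.
Averaging over a coordinate decreases this norm, and the decrease pays for
almost all of the new coefficients.

\begin{theorem}[Square roots after noise]\label{thm:root}
Let $q\ge2$ and $\rho=(12q)^{-1/2}$. Let $B\colon\{\pm1\}^m\to\psd^r$ satisfy
$\Tr B(y)\le\Delta$ for all $y$. Then there is a matrix polynomial
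$V(z)=\sum_{S\subseteq[m]}z^SV_S$ with $r$ columns such that
$B(\rho z)=V(z)^\trans V(z)$ for all $z\in\{\pm1\}^m$, and
\[
\sum_S3^{|S|}\|V_S\|_F^2\le\Delta\,r^{1/q}\exp\big(2m2^{-q}/q\big).
\]
\end{theorem}

\begin{proof}
Let $p=q/(q-1)\in(1,2]$. We begin with one coordinate. For
$G_+,G_-\in\psd^d$ put
\[
G=\tfrac12(G_++G_-),\quad F_0=\tfrac12(G_+^{1/2}+G_-^{1/2}),\quad
F_1=\tfrac12(G_+^{1/2}-G_-^{1/2}),
\]
and define $\mu\ge0$ by $\mu^p=\frac12(\|G_+\|_p^p+\|G_-\|_p^p)$.

\begin{claim}
We have $\|G\|_p^p+(p-1)\|F_1\|_{2p}^{2p}\le\mu^p$.
\end{claim}

\begin{claimproof}
All $a,b\ge0$ satisfy
\begin{equation}\label{eq:scalar}
a^p-b^p-pb^{p-1}(a-b)\ge(p-1)(a^{p/2}-b^{p/2})^2 .
\end{equation}
This is clear for $b=0$. Otherwise scale to $b=1$, where it becomes the
weighted AM--GM inequality $(2-p)a^p+2(p-1)a^{p/2}\ge pa$.

Let $(a_i,u_i)$ and $(b_j,v_j)$ be orthonormal eigensystems of $G_\pm$ and
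$G$. Summing~\eqref{eq:scalar} over the pairs $(a_i,b_j)$ with weights
$\pr{u_i}{v_j}^2$ gives
\[
\Tr\big[G_\pm^p-G^p-pG^{p-1}(G_\pm-G)\big]
\ge(p-1)\|G_\pm^{p/2}-G^{p/2}\|_F^2 .
\]
The terms linear in $G_\pm-G$ cancel when we average over the sign. Hence
\[
\mu^p-\|G\|_p^p\ge\frac{p-1}4\|G_+^{p/2}-G_-^{p/2}\|_F^2
\ge\frac{p-1}4\|2F_1\|_{2p}^{2p},
\]
where the last step is Theorem~\ref{thm:ando}. Now use $2^{2p}\ge4$.
\end{claimproof}

\begin{claim}
There is an $H\in\psd^{2d}$ with $\|H\|_p\le(1+2^{-q}/q)\mu$ such that, for
$z=\pm1$,
\begin{equation}\label{eq:step}
\begin{pmatrix}I\\ zI/\sqrt6\end{pmatrix}^{\!\trans}H
\begin{pmatrix}I\\ zI/\sqrt6\end{pmatrix}
=\frac{1+\rho z}2\,G_++\frac{1-\rho z}2\,G_- .
\end{equation}
\end{claim}

\begin{claimproof}
Define
\[
W_0=\begin{pmatrix}F_0\\ \sqrt{1-\rho^2}\,F_1\end{pmatrix},\quad
W_1=\begin{pmatrix}\rho F_1\\0\end{pmatrix},\quad
W=\big(W_0\;\;\sqrt6\,W_1\big),\quad H=W^\trans W .
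\]
The left side of~\eqref{eq:step} is
$F_0^2+F_1^2+\rho z(F_0F_1+F_1F_0)=G+\frac{\rho z}2(G_+-G_-)$, as required.

For the norm bound we may assume $\mu=1$. Let $a=\|F_1\|_{2p}^2$. The first
claim gives $\|G\|_p\le(1-(p-1)a^p)^{1/p}\le1-a^p/q$. Since
$W_0^\trans W_0\preceq G$ and $6\rho^2=1/(2q)$,
\[
\|H\|_p=\|W_0W_0^\trans+6W_1W_1^\trans\|_p
\le\|G\|_p+\frac a{2q}\le1+\frac{a/2-a^p}q .
\]
Young's inequality gives $a/2\le a^p+2^{-q}$.
\end{claimproof}

We now define matrices $H_i(y_{i+1},\dots,y_m)\in\psd^{2^ir}$ for
$0\le i\le m$. Let $H_0=B$, and obtain $H_i(y_{i+1},\dots,y_m)$ by applying
the second claim to $G_\pm=H_{i-1}(\pm1,y_{i+1},\dots,y_m)$. Let $\Psi_i(z)$
be the column of blocks $6^{-|S|/2}z^SI_r$, indexed by $S\subseteq[i]$.
By~\eqref{eq:step} and induction,
\[
\Psi_i(z)^\trans H_i(y_{i+1},\dots,y_m)\Psi_i(z)
=B(\rho z_1,\dots,\rho z_i,y_{i+1},\dots,y_m)
\]
for all sign vectors $z$ and $y$. Each step multiplies
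$(\E_y\|H_i\|_p^p)^{1/p}$ by at most $1+2^{-q}/q$. As $\|B(y)\|_p\le\Delta$,
we get $\|H_m\|_p\le\Delta\exp(m2^{-q}/q)$.

Take $V(z)=H_m^{1/2}\Psi_m(z)$. Let $D$ be block diagonal with blocks
$2^{-|S|}I_r$. By H\"older's inequality,
\[
\sum_S3^{|S|}\|V_S\|_F^2=\pr{H_m}{D}\le\|H_m\|_p\|D\|_q
=\|H_m\|_p\big(r(1+2^{-q})^m\big)^{1/q},
\]
which gives the stated bound.
\end{proof}

\section{0/1 polytopes with nearly maximal semidefinite xc}\label{sec:sparse}

Call a set $X$ of unit vectors \emph{$\delta$-orthogonal} if
$|\pr x{x'}|\le\delta$ for all distinct $x,x'\in X$. We first map such a set
to a space of controlled dimension and attach a sign vector to each point.

\begin{lemma}[Projection lemma]\label{lem:proj}
Let $X\subseteq\R^n$ be $\delta$-orthogonal, where $|X|=N\ge2$ and
$0<\delta\le1/10$. Put $m=\lceil8\delta^{-2}\log N\rceil$. There are a linear
map $\Pi\colon\R^n\to\R^m$ and vectors $\xi_x\in\{\pm1\}^m$ such that, for all
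distinct $x,x'\in X$,
\[
|\Pi x|\le2\sqrt m,\qquad \pr{\Pi x}{\xi_x}\ge m/2,\qquad
|\pr{\xi_x}{\xi_{x'}}|\le2\delta m .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ have independent standard Gaussian entries and let $\xi_x$ be the
sign vector of $\Pi x$. As functions of the standard Gaussian vector $\Pi x$,
the first quantity is $1$-Lipschitz with mean at most $\sqrt m$, and the
second is $\sqrt m$-Lipschitz with mean $\sqrt{2/\pi}\,m$. By Gaussian
concentration, each of these conditions fails with probability at most
$e^{-m/25}\le N^{-32}$. The third inner product is a sum of $m$ independent
signs with mean $\frac2\pi\arcsin\pr x{x'}\in[-\delta,\delta]$. By Hoeffding's
inequality its condition fails with probability at most
$2e^{-\delta^2m/2}\le2N^{-4}$. A union bound completes the proof.
\end{proof}

We will choose a random valid inequality and bias its normal towards $\xi_x$.
For small bias, the expected slack at $x$ is almost exactly a decreasing
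affine function of the bias. A formulation much smaller than $N$ would make
this function close to a nonnegative polynomial of moderate growth. That
polynomial would then have to follow the affine function past its zero.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $X$ be a
$\delta$-orthogonal set of $N$ vectors, where $1/N\le\delta\le10^{-4}$, and
let $\alpha\ge1$. Every convex set $K$ with
$X\subseteq K\subseteq\alpha\conv(X\cup-X)$ satisfies
\[
\xcs(K)\ge N^{1-\eps},\qquad
\eps=C\,\frac{\log\alpha+\log\log(1/\delta)}{\log(1/\delta)} .
\]
In particular, this holds for $K=\conv X$ with $\alpha=1$.
\end{theorem}

\begin{proof}
Let $r=\xcs(K)+1$, which we may assume finite, and take $m,\Pi,\xi_x$ from
Lemma~\ref{lem:proj}. Put $b=m/\log N$, so that
$8\delta^{-2}\le b\le9\delta^{-2}$. Set
\[
q=\log_2b,\quad \rho=\frac1{\sqrt{12q}},\quad s_0=\frac1{\sqrt{bq}},\quad
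\theta=\frac{\log(222\alpha q)}{\log(1/\delta)},\quad \eta=4rN^{4/q-1}.
\]
It suffices to prove
\begin{equation}\label{eq:goal}
25\eta\ge N^{-24\theta}.
\end{equation}
Indeed, this gives $\xcs(K)\ge r/2\ge N^{1-4/q-24\theta}/200$. The theorem
follows because $q=\Theta(\log(1/\delta))$, and because $N\ge1/\delta$ lets us
absorb the factor $200$ into the exponent. Inequality~\eqref{eq:goal} is
immediate if $\eta>1$ or $\theta>1/2$. We therefore assume $\eta\le1$, which
implies $r\le N$, and $\theta\le1/2$.

Let $t=8\sqrt{m\log N}$. Call $y\in\{\pm1\}^m$ \emph{good} if
$|\pr{\Pi x}y|\le t$ for all $x\in X$. By Hoeffding's inequality, a uniform
$y$ fails to be good with probability at most $2Ne^{-t^2/(8m)}=2N^{-7}$.
Define
\[
\ell_y(v)=1-\frac{\pr{\Pi v}y}{\alpha t}\quad\text{for good }y,
\qquad \ell_y=0\quad\text{otherwise}.
\]
These functions take values in $[0,2]$ on $K$. Let $A_x$ and $B(y)=B_y$ be
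given by Lemma~\ref{lem:fact} with $\Delta=2$. With $x$ uniform on $X$, put
\[
g(s)=\E_x\pr{A_x}{B(\rho s\xi_x)},\qquad
\beta=\frac{\rho}{\alpha t}\,\E_x\pr{\Pi x}{\xi_x}.
\]
On $[-1,1]$ we have $0\le g\le2$. Since $m/2\le\pr{\Pi x}{\xi_x}\le2m$,
\begin{equation}\label{eq:beta}
\frac{\rho\sqrt b}{16\alpha}\le\beta\le\frac{\sqrt b}4\le N .
\end{equation}

\begin{claim}
For $s\in[-s_0,s_0]$ we have $|g(s)-(1-\beta s)|\le3/N$.
\end{claim}

\begin{claimproof}
Fix $x$. Let $\phi(y)=\prod_i(1+\rho s\xi_{x,i}y_i)$ and
$\psi(y)=1-\pr{\Pi x}y/(\alpha t)$. By~\eqref{eq:ext},
\[
\pr{A_x}{B(\rho s\xi_x)}=\E_y[\phi\psi\,1_{\mathrm{good}}],\qquad
\E_y[\phi\psi]=1-\frac{\rho s\pr{\Pi x}{\xi_x}}{\alpha t}.
\]
We have $\E\phi^2=(1+\rho^2s^2)^m\le N$. Also $(\E\psi^4)^{1/4}\le2$, because
$\E\pr{\Pi x}y^4\le3|\Pi x|^4\le t^4$. By H\"older's inequality the two
displayed quantities differ by at most
$N^{1/2}\cdot2\cdot(2N^{-7})^{1/4}\le3/N$. Now average over $x$.
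\end{claimproof}

Apply Theorem~\ref{thm:root} to $B$. As $m2^{-q}=\log N$ and $r\le N$, we
obtain
\begin{equation}\label{eq:mass}
M:=\sum_S3^{|S|}\|V_S\|_F^2\le2N^{3/q}.
\end{equation}
For $s\in[-1,1]$, let $z$ consist of independent signs with mean vector
$u=s\xi_x$. Then $B(\rho u)=\E[V(z)^\trans V(z)]$ and
\[
V(z)=\sum_{J\subseteq[m]}(z-u)^J\sum_{S\subseteq[m]\setminus J}u^SV_{S\cup J}.
\]
The random variables $(z-u)^J$ are orthogonal, with second moments
$(1-s^2)^{|J|}$. Let $w=\log N/\log(1/(2\delta))$ and define
\[
P_{x,J}(s)=\sum_{S\subseteq[m]\setminus J,\ |S|<w}
s^{|S|}\xi_x^S\,V_{S\cup J}A_x^{1/2}.
\]
Let $Q_{x,J}(s)$ be the corresponding sum over $|S|\ge w$. Then
\begin{equation}\label{eq:sos}
g(s)=\E_x\sum_J(1-s^2)^{|J|}\,\|P_{x,J}(s)+Q_{x,J}(s)\|_F^2 .
\end{equation}
The next claim is the source of the factor $N$ in the theorem.

\begin{claim}
For $s\in[-s_0,s_0]$ we have $\E_x\sum_J\|Q_{x,J}(s)\|_F^2\le\eta$.
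\end{claim}

\begin{claimproof}
Let $\Xi$ be the matrix with entries $s^{|S|}\xi_x^S$, whose rows are indexed
by $x\in X$ and whose columns are indexed by the sets with $|S|\ge w$. Then
$\Xi\Xi^\trans=\sum_{k\ge w}s^{2k}\Gamma_k$, where
$\Gamma_k(x,x')=\sum_{|S|=k}\xi_x^S\xi_{x'}^S$.

The matrix with entries $\pr{\xi_x}{\xi_{x'}}^k$ is a sum of rank-one PSD
matrices, one for each $k$-tuple of coordinates. The tuples without
repetitions contribute $k!\,\Gamma_k$. For $k\ge w$, the absolute row sums of
the whole matrix are at most $m^k(1+N(2\delta)^k)\le2m^k$. Hence
$\|\Gamma_k\|\le2m^k/k!$ and $\|\Xi\|^2\le2e^{s^2m}\le2N^{1/q}$.

Using $\|A_x\|\le r$, and then applying $\Xi$ to each matrix entry separately,
we find
\[
\sum_{x\in X}\|Q_{x,J}(s)\|_F^2
\le2rN^{1/q}\sum_{S\subseteq[m]\setminus J}\|V_{S\cup J}\|_F^2 .
\]
On summing over $J$, each $\|V_U\|_F^2$ appears $2^{|U|}$ times. Divide by $N$
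and use~\eqref{eq:mass}.
\end{claimproof}

Consider the real polynomials
\[
h(s)=\E_x\sum_J(1-s^2)^{|J|}\Tr\big[P_{x,J}(s)^\trans P_{x,J}(s)\big],
\qquad f(s)=h(s)-(1-\beta s).
\]
Note that $h\ge0$ on $[-1,1]$. On $[-s_0,s_0]$, the triangle inequality
in~\eqref{eq:sos} and the second claim give $|\sqrt h-\sqrt g|\le\sqrt\eta$.
As $g\le2$ and $\eta\le1$, this implies $|h-g|\le4\sqrt\eta$. Together with
the first claim and $3/N\le\sqrt\eta$, we obtain
\begin{equation}\label{eq:small}
|f(s)|\le5\sqrt\eta\qquad(s\in[-s_0,s_0]).
\end{equation}

Next let $s$ be complex with $|s|\le1$. The number of sets of size less than
$w$ is at most $(em/w)^w\le(2\delta)^{-3w}=N^3$, where we used
$em/w\le9e\delta^{-2}\log(1/(2\delta))$ and $\delta\le10^{-4}$. By
Cauchy--Schwarz,
\[
|h(s)|\le rN^3\sum_J2^{|J|}\sum_{S\subseteq[m]\setminus J}\|V_{S\cup J}\|_F^2
=rN^3M\le2N^5 .
\]
With~\eqref{eq:beta} this gives
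\begin{equation}\label{eq:large}
|f(s)|\le N^6\qquad(s\in\mathbb C,\ |s|\le1).
\end{equation}

Finally let $s_1=2/\beta$. From~\eqref{eq:beta} and $s_0\le\delta$ we get
\[
2\le2s_1/s_0\le222\alpha q=\delta^{-\theta}\le s_0^{-\theta}.
\]
In particular $s_1\le1$, so $f(s_1)=h(s_1)+1\ge1$. The function
$\varphi(\zeta)=f(s_0(\zeta+\zeta^{-1})/2)$ is holomorphic for $\zeta\ne0$.
By~\eqref{eq:small} and~\eqref{eq:large}, its modulus is at most $5\sqrt\eta$
on the circle $|\zeta|=1$ and at most $N^6$ on the circle $|\zeta|=1/s_0$. It
takes the value $f(s_1)$ at a point of $[1,2s_1/s_0]$, which we write as
$s_0^{-\tau}$ with $0\le\tau\le\theta$. Hadamard's three-circle theorem gives
\[
1\le(5\sqrt\eta)^{1-\tau}N^{6\tau}.
\]
Since $\theta\le1/2$, it follows that $5\sqrt\eta\ge N^{-12\theta}$. This
is~\eqref{eq:goal}.
\end{proof}

\begin{corollary}[Random polytopes]\label{cor:random}
Let $N\ge n\ge2$ and suppose that $R=(\log_2N)/n\le10^{-9}$. Let $X$ be a
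uniformly random $N$-element subset of $\{0,1\}^n$, or a set of $N$
independent uniform points on the unit sphere of $\R^n$. With probability at
least $1-1/N$,
\[
\xcs(\conv X)\ge N^{1-O(\log\log(1/R)/\log(1/R))} .
\]
\end{corollary}

\begin{proof}
Identify $\{0,1\}^n$ affinely with $\{\pm n^{-1/2}\}^n$ and put
$\delta=\sqrt{5R}\in[1/N,10^{-4}]$. Two independent uniform points of this
cube, or of the sphere, satisfy $|\pr x{x'}|>\delta$ with probability at most
$2e^{-\delta^2n/2}\le2N^{-3}$. So $N$ independent points are distinct and
$\delta$-orthogonal with probability at least $1-1/N$. Conditioning on
distinctness can only increase this probability. Apply Theorem~\ref{thm:main}.
\end{proof}

Explicit examples follow in the same way. For each fixed $\delta>0$,
\cite{NN} construct binary linear codes of constant rate whose nonzero words
have weight between $(1-\delta)n/2$ and $(1+\delta)n/2$. Under the
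identification above such a code is $\delta$-orthogonal. For every $\eps>0$ we
thus obtain explicit 0/1 polytopes with $N\ge2^{c_\eps n}$ vertices, where
$c_\eps>0$, and semidefinite extension complexity at least $N^{1-\eps}$.

\section{On the semidefinite xc of denser 0/1 polytopes}\label{sec:dense}

If $X$ is an exponentially small fraction of the cube, then a typical point of
the cube lies in many faces that miss $X$. Each of these faces gives an
inequality that cuts the point off. Averaging the inequalities damps errors in
the formulation, so that its coefficients need to be known only very coarsely.

\begin{lemma}[Averaging lemma]\label{lem:count}
Let $n$ be sufficiently large, let $1\le r\le2^n$ and $w\ge0$ be integers, and
let $0\le\kappa<1$ satisfy $N((1+\kappa)/2)^n\le1/8$. Put
\[
d=r+n+1,\qquad\lambda=(1-\kappa)^{w/2},\qquad W=\sum_{0\le i<w}\binom ni .
\]
Then a uniformly random $N$-element set $X\subseteq\{0,1\}^n$ satisfies
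$\xcs(\conv X)<r$ with probability at most $2^{-N}e^{\Lambda}$, where
\[
\Lambda=O\big(d^4\log(1+n^3\sqrt\lambda)+nd^3+nWd^2\big).
\]
\end{lemma}

\begin{proof}
Let $z$ be uniform on $\{0,1\}^n$. Obtain $y\in\{0,1,*\}^n$ by replacing each
coordinate of $z$ by $*$, independently with probability $\kappa$. We regard
$y$ as a face of the cube containing $z$. A fixed point lies in $y$ with
probability $((1+\kappa)/2)^n$. Hence for every $N$-element set $X$,
\begin{equation}\label{eq:empty}
\Pr[y\cap X\ne\emptyset]\le1/8 .
\end{equation}

Let $\chi_S(z)=\prod_{i\in S}(-1)^{z_i}$ and $\chi_S(y)=\E[\chi_S(z)\mid y]$.
The functions $\chi_S(y)$ are orthogonal, with second moments
$(1-\kappa)^{|S|}$. For a function $g$ on faces with values in a Euclidean
space, put $\widehat g(S)=\E_y[\chi_S(y)g(y)]$. Then
\begin{equation}\label{eq:split}
\E[g(y)\mid z]=\sum_{|S|<w}\chi_S(z)\,\widehat g(S)+(\mathcal Kg)(z),
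\qquad\mathcal Kg:=\sum_{|S|\ge w}\chi_S\,\widehat g(S).
\end{equation}
By Bessel's inequality, $\mathcal K$ and its adjoint $\mathcal K^*$ have norm
at most $\lambda$ between the $L_2$ spaces of $y$ and $z$. Both commute with
fixed linear maps applied to the values.

Let $\mathcal F$ be the family of $N$-element sets with $\xcs(\conv X)<r$, and
assume that it is nonempty. Fix $X\in\mathcal F$. If $y\cap X=\emptyset$, put
\[
\ell_y(x)=\sum_{i:\,y_i=0}x_i+\sum_{i:\,y_i=1}(1-x_i)-1,
\]
and otherwise put $\ell_y=0$. Lemma~\ref{lem:fact} applies to $K=\conv X$ with
$\Delta=n$. Write $\ell_y(x)=\pr{l_y}{(1,x)}$ with $l_y\in\R^{n+1}$, and
define matrices in $\sym^d$ by
\[
U_x=\frac{A_x\oplus\diag(1,x)}{d}\quad(x\in X),\qquad
V_y=\frac{B_y\oplus\diag(-l_y)}{3n}.
\]
Then $\|U_x\|_1\le1$, $\|V_y\|_1\le1$ and $\pr{U_x}{V_y}=0$. We show the
dependence on $X$ by a superscript when necessary. If $X,X'\in\mathcal F$ and
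$z\in X'\cap y$, then $\pr{A_z^{X'}}{B_y^X}\ge0$ implies
\begin{equation}\label{eq:cross}
\pr{U_z^{X'}}{V_y^X}\ge\frac{-\ell_y^X(z)}{3nd}
=\frac{1_{\{y\cap X=\emptyset\}}}{3nd}.
\end{equation}

Let $k=2d^2$. By Lemma~\ref{lem:spanner} there are linear maps
$\mathbf U,\mathbf V\colon\R^k\to\sym^d$, whose columns are among the $U_x$
and the $V_y$ respectively, such that
\[
U_x=\mathbf Ua_x,\qquad V_y=\mathbf Vc_y,\qquad|a_x|,|c_y|\le1 .
\]
In particular $\mathbf U^\trans\mathbf V=0$. Put
$\sigma=c_0/(n\sqrt\lambda\,d^{3/2})$, where $c_0>0$ is a small absolute
constant chosen below.

\begin{claim}
There are a distribution $\nu$ on $\mathcal F$ and fixed maps
$\mathbf U_0,\mathbf V_0$ with the following properties.
\begin{enumerate}
\item We have $\nu(X)\le\frac12e^{\Lambda}/|\mathcal F|$ for all $X$, with
$\Lambda$ as in the lemma.
\item Under $\nu$, both $T_1=\mathbf U-\mathbf U_0$ and
$T_2=\mathbf V-\mathbf V_0$ are $\sigma$-subgaussian with respect to the
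Frobenius inner product.
\item For each $|S|<w$, the values of $\widehat V(S)=\E_y[\chi_S(y)V_y]$ on
the support of $\nu$ have Frobenius diameter at most $2^{-4n}$.
\end{enumerate}
\end{claim}

\begin{claimproof}
Each $\widehat V(S)$ lies in the Frobenius unit ball. We can therefore split
$\mathcal F$ into $\exp(O(nWd^2))$ classes on which the third property holds.

Let $j=\lceil\sqrt\lambda\,d/n\rceil$. Take a column of $\mathbf U$ or
$\mathbf V$ and keep only its $j$ eigenvalues of largest modulus. As the
column has trace norm at most $1$, this moves it by at most $j^{-1/2}$ in
Frobenius norm. Rounding the remaining eigenvalues and eigenvectors to
precision $d^{-O(1)}$ moves it by at most another $j^{-1/2}$ and leaves
$\exp(O(jd\log d))$ possibilities. Refine the classes according to all $2k$
rounded columns. Since $\log d=O(n)$, this multiplies their number by
$\exp(O(\sqrt\lambda\,d^4+nd^3))$.

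Let $\nu_0$ be uniform on a largest class. On this class
$(\mathbf U,\mathbf V)$ lies in a ball of squared radius $16d^2/j$ in
$\R^{4d^4}$. Lemma~\ref{lem:weight} gives the second property and increases
probabilities by a factor of at most
\[
\Big(1+\frac4{jd^2\sigma^2}\Big)^{4d^4}
\le\big(1+4c_0^{-2}n^3\sqrt\lambda\big)^{4d^4}.
\]
The three losses together give the first property.
\end{claimproof}

Let $Z$ be the set of points $z\in\{0,1\}^n$ with $\nu(z\in X)\ge2^{-n-1}$.

\begin{claim}
We have $|Z|\le2^{n-1}$.
\end{claim}

\begin{claimproof}
For $z\in Z$, let $\E^z$ denote expectation under $\nu$ conditioned on
$z\in X$. For $z\notin Z$, let $\E^z$ be zero. Under $\E_\nu$ and under every
$\E^z$, we have for $i=1,2$ and every fixed $a\in\R^k$
\begin{equation}\label{eq:norms}
\E\|T_i\|^2=O(\sigma^2d^2),\qquad\E\|T_ia\|=O(\sigma\sqrt d\,|a|).
\end{equation}
Here $\|T_i\|$ is the norm of a map between Euclidean spaces, while $\|T_ia\|$
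is the operator norm of a $d\times d$ matrix. To verify~\eqref{eq:norms},
consider $L$ linear forms of norm at most $1$ in $T_i$. Even after
conditioning, the largest of their moduli exceeds $u$ with probability at most
$2^{n+2}Le^{-u^2/(2\sigma^2)}$, so its second moment is
$O(\sigma^2(n+\log L))$. The usual $1/4$-nets express the two norms, up to a
factor $2$, through $L=9^{3d^2}$ and $L=9^d$ forms. Finally, $n\le d$.

Define
\[
\bar U(z)=\E^zU_z,\quad\bar a(z)=\E^za_z,\quad
\bar V(y)=\E_\nu V_y,\quad\bar c(y)=\E_\nu c_y .
\]
Averaging~\eqref{eq:cross} over independent $X$ and $X'$, and
using~\eqref{eq:empty}, gives
\begin{equation}\label{eq:lower}
\E_{z,y}\pr{\bar U(z)}{\bar V(y)}\ge\frac{2^{-n}|Z|-1/8}{3nd}.
\end{equation}
We bound the left side from above by means of~\eqref{eq:split}. For $|S|<w$,
orthogonality and the third property give
\[
\big|\pr{\bar U(z)}{\E_\nu\widehat V(S)}\big|
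=\big|\E^z\pr{U_z}{\E_\nu\widehat V(S)-\widehat V(S)}\big|\le2^{-4n}.
\]
So these sets contribute at most $2^{-3n}$ in total.

The remaining contribution is $[\bar U,\bar V]$, where
$[f,g]=\E_z\pr{f(z)}{(\mathcal Kg)(z)}$. With $e_1=\bar U-\mathbf U_0\bar a$
and $e_2=\bar V-\mathbf V_0\bar c$, bilinearity gives
\begin{equation}\label{eq:four}
[\bar U,\bar V]=[\mathbf U_0\bar a,\bar V]+[\bar U,\mathbf V_0\bar c]
-[\mathbf U_0\bar a,\mathbf V_0\bar c]+[e_1,e_2].
\end{equation}
For fixed $a,c\in\R^k$, orthogonality, the trace norm bounds
and~\eqref{eq:norms} show that
\begin{align*}
|\pr{\mathbf U_0a}{\bar V(y)}|&=|\E_\nu\pr{T_1a}{V_y}|=O(\sigma\sqrt d\,|a|),\\
|\pr{\bar U(z)}{\mathbf V_0c}|&=|\E^z\pr{U_z}{T_2c}|=O(\sigma\sqrt d\,|c|).
\end{align*}
Apply these bounds with $a=(\mathcal K^*\bar a)(y)$ and
$c=(\mathcal K\bar c)(z)$. These vectors do not depend on $X$, and their mean
squared norms are at most $\lambda^2$. So the first two terms
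of~\eqref{eq:four} are $O(\lambda\sigma\sqrt d)$.

Taking expectations in $\mathbf U^\trans\mathbf V=0$ gives
$\mathbf U_0^\trans\mathbf V_0=-\E_\nu[T_1^\trans T_2]$, which has norm
$O(\sigma^2d^2)$. So the third term is $O(\lambda\sigma^2d^2)$. The same bound
holds for the fourth, because $e_1(z)=\E^z[T_1a_z]$ and
$e_2(y)=\E_\nu[T_2c_y]$ have Frobenius norm $O(\sigma d)$.

Substituting into~\eqref{eq:lower}, we get
\[
2^{-n}|Z|\le\tfrac18+3nd\,2^{-3n}
+O\big(nd\lambda(\sigma\sqrt d+\sigma^2d^2)\big)
\le\tfrac14+O\big(c_0\sqrt\lambda+c_0^2/n\big).
\]
The implied constant does not depend on $c_0$, so the right side is at most
$1/2$ when $c_0$ is small.
\end{claimproof}

By a union bound over the points outside $Z$, we have
$\nu(X\subseteq Z)\ge1/2$. The first property of $\nu$ now gives
\[
|\mathcal F|\le e^{\Lambda}\binom{|Z|}N\le e^{\Lambda}2^{-N}\binom{2^n}N,
\]
which is the assertion of the lemma.
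\end{proof}

It remains to choose the parameters. Let $H_2$ denote the binary entropy
function.

\begin{theorem}\label{thm:dense}
Let $X$ be a uniformly random $N$-element subset of $\{0,1\}^n$. Each of the
following holds with probability at least $1-2^{-N/2}$ once $n$ is large.
\begin{enumerate}
\item Fix $0<R<1$, let $\omega\in(0,1/2)$ solve $H_2(\omega)=R/3$, and put
$\gamma=(1-R)\omega/32$. If $N=\lceil2^{Rn}\rceil$, then
$\xcs(\conv X)\ge N^{1/4}2^{\gamma n}$.
\item If $N=2^{n-3}$, then $\xcs(\conv X)=\Omega(2^{n/4}/(\log n)^{1/4})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part apply Lemma~\ref{lem:count} with $\kappa=(1-R)/2$,
$w=\lceil\omega n\rceil$ and $r=\lceil N^{1/4}2^{\gamma n}\rceil$. Its
hypothesis holds for large $n$ because $\log_2(1+\kappa)<1-R$. We have
$W\le2^{H_2(\omega)n}\le N^{1/3}$, $\sqrt\lambda\le e^{-4\gamma n}$ and
$d\le2N^{1/4}2^{\gamma n}$. Therefore
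\[
d^4\log(1+n^3\sqrt\lambda)\le16n^3(2/e)^{4\gamma n}N=o(N).
\]
Since $H_2(\omega)\ge2\omega$, we also have $\gamma\le R/192$ and hence
$d\le2N^{1/4+1/192}$. It follows that $nd^3+nWd^2=o(N)$, and so
$\Lambda=o(N)$.

For the second part take $\kappa=0$ and $w=0$, so that $\lambda=1$ and $W=0$.
Let $r=\lfloor c_1(N/\log n)^{1/4}\rfloor$. Then $\Lambda=O(c_1^4N)+o(N)$, and
$e^\Lambda\le2^{N/2}$ if $c_1$ is a small enough constant.
\end{proof}

\section{Final remarks}\label{sec:final}

The dependence on $\alpha$ in Theorem~\ref{thm:main} cannot be improved in
general, apart from the value of $C$. For the standard basis of $\R^N$ the
theorem, with $\delta=1/N$, gives the lower bound $N/(\alpha\log N)^C$.
Suppose that $\alpha$ is an integer whose square divides $N$, and arrange the
coordinates into $N/\alpha^2$ matrices of size $\alpha\times\alpha$. The
tuples whose trace norms sum to at most $1$ form an admissible set $K$, and it
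has a formulation of size $2N/\alpha$.

\medskip
We leave three questions.

\begin{problem}
Is there a constant $c>1/4$ such that, for all large $n$, some 0/1 polytope in
$\R^n$ has semidefinite extension complexity at least $2^{cn}$?
\end{problem}

\begin{problem}
What is the exact exponent for random 0/1 polytopes with $2^{Rn}$ vertices? We
determine its limit as $R\to0$, but our constants are far from optimized.
\end{problem}

\begin{problem}
For exact formulations, can the loss $\eps$ in Theorem~\ref{thm:main} be
replaced by a positive power of $\delta$?
\end{problem}

\begin{thebibliography}{99}

\bibitem[Alon(2009)]{Alon}
N.~Alon. Perturbed identity matrices have high rank: proof and applications.
\emph{Combin. Probab. Comput.}, 18:3--15, 2009.

\bibitem[Ando(1988)]{Ando}
T.~Ando. Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$.
\emph{Math. Z.}, 197:403--409, 1988.

\bibitem[Averkov et~al.(2018)]{AKW}
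G.~Averkov, V.~Kaibel, and S.~Weltge. Maximum semidefinite and linear
extension complexity of families of polytopes. \emph{Math. Program.},
167:381--394, 2018.

\bibitem[Bhaskara et~al.(2023)]{BMV}
A.~Bhaskara, S.~Mahabadi, and A.~Vakilian. Tight bounds for volumetric
spanners and applications. arXiv:2310.00175, 2023.

\bibitem[Bonami(1970)]{Bon}
A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$.
\emph{Ann. Inst. Fourier}, 20(2):335--402, 1970.

\bibitem[Bri\"et et~al.(2015)]{BDP}
J.~Bri\"et, D.~Dadush, and S.~Pokutta. On the existence of 0/1 polytopes with
high semidefinite extension complexity. \emph{Math. Program.}, 153:179--199,
2015. arXiv:1305.3268.

\bibitem[Eldan(2020)]{Eld}
R.~Eldan. Taming correlations through entropy-efficient measure decompositions
with applications to mean-field approximation. \emph{Probab. Theory Related
Fields}, 176:737--755, 2020.

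\bibitem[Fawzi et~al.(2015)]{FGPRT}
H.~Fawzi, J.~Gouveia, P.~A. Parrilo, R.~Z. Robinson, and R.~R. Thomas.
Positive semidefinite rank. \emph{Math. Program.}, 153:133--177, 2015.

\bibitem[Fiorini et~al.(2012)]{FMPTW}
S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de~Wolf. Linear vs.\
semidefinite extended formulations: exponential separation and strong lower
bounds. In \emph{Proc. STOC}, pages 95--106, 2012.

\bibitem[Gouveia et~al.(2013)]{GPT}
J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone
factorizations. \emph{Math. Oper. Res.}, 38:248--264, 2013.

\bibitem[Hazan et~al.(2013)]{HKM}
E.~Hazan, Z.~Karnin, and R.~Meka. Volumetric spanners: an efficient
exploration basis for learning. arXiv:1312.6214, 2013.

\bibitem[Kothari and Lin(2026)]{KL}
P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite
programming relaxations for CSPs. arXiv:2612.02300, 2026.

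\bibitem[Kwan et~al.(2022)]{KSZ}
M.~Kwan, L.~Sauermann, and Y.~Zhao. Extension complexity of low-dimensional
polytopes. \emph{Trans. Amer. Math. Soc.}, 375, 2022. arXiv:2006.08836.

\bibitem[Lee et~al.(2015)]{LRS}
J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of
semidefinite programming relaxations. In \emph{Proc. STOC}, pages 567--576,
2015.

\bibitem[Naor and Naor(1993)]{NN}
J.~Naor and M.~Naor. Small-bias probability spaces: efficient constructions
and applications. \emph{SIAM J. Comput.}, 22:838--856, 1993.

\bibitem[OpenAI(2026)]{OAI}
OpenAI. Exponential PSD rank of positively shifted matching matrices.
Preprint, \texttt{github.com/openai/math}, October 2026.

\bibitem[Pelleriti and Pokutta(2026)]{PP}
N.~Pelleriti and S.~Pokutta. Exponential lower bounds for linear and
semidefinite formulations and their approximations via bounded independence.
arXiv:2612.35578, 2026.

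\bibitem[Razborov(2003)]{Raz}
A.~A. Razborov. Quantum communication complexity of symmetric predicates.
\emph{Izv. Math.}, 67:145--159, 2003.

\bibitem[Rothvo{\ss}(2013)]{Rot}
T.~Rothvo{\ss}. Some 0/1 polytopes need exponential size extended
formulations. \emph{Math. Program.}, 142:255--268, 2013.

\bibitem[Yannakakis(1991)]{Yan}
M.~Yannakakis. Expressing combinatorial optimization problems by linear
programs. \emph{J. Comput. System Sci.}, 43:441--466, 1991.

\end{thebibliography}
\end{document}
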